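\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Del}{Del}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\On}{On}

\title{Sharp Step Sizes and Tight Loss Bounds\\ for Rhomboid Tiling Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhomboid Tiling (RT) clustering groups the vertices of the order-$k$ Delaunay complex of a point cloud into clusters indexed by the vertices of order $k+\Delta$. A vertex that lies in no cluster is lost. Zhang, Li and Xia stated that in $\R^3$ nothing is lost for $\Delta\le2$ and everything is lost for $\Delta\ge5$, and left $\Delta=3,4$ to experiment. We show that the statement for $\Delta=2$ is false, and we settle every step size in every dimension. In $\R^d$, the absence of loss is guaranteed exactly when $\Delta\le\max\{1,d+1-k\}$. For $n$ points, the largest possible number of lost vertices of order at most $K$ is $\Theta(nK^{d-1})$ for $\Delta=2$ and $\Theta(n^mK^{d+1-m})$ for $3\le\Delta\le d+1$, where $m=\min\{\Delta-1,\lceil d/2\rceil\}$. A Poisson cloud loses nothing if $\Delta\le\max\{2,d+2-k\}$, and otherwise loses a fraction of its vertices that is bounded below uniformly in $k$. Finally, all input points are guaranteed to survive two layers exactly when $\Delta\le\lceil d/2\rceil$.
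\end{abstract}

\section{Introduction}
Hierarchical pooling lets a graph neural network summarize its input at several scales. Nodes are collected into clusters, and the clusters serve as the nodes of the next layer. When the nodes have positions, as the atoms of a molecule do, the clusters can be read off from the geometry. Zhang, Li and Xia \cite{ZLX} do this with the rhomboid tiling of Edelsbrunner and Osang \cite{EO21}. Their model, RTPool, passes features from the Delaunay complex of order $k$ to that of order $k+\Delta$, between vertices that share a rhomboid.

The step size $\Delta$ matters because a vertex may lie in no cluster, in which case the pooling map discards its features. Theorem~2 of \cite{ZLX} addresses this for clouds in general position in $\R^3$. It says that no vertex is clustered when $\Delta>4$, that every vertex is clustered when $\Delta\le2$, and that for $\Delta=1$ inclusion of subsets implies membership in the cluster. For $\Delta=3,4$, some losses were observed in data.

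The assertion for $\Delta=2$ is incorrect. Its proof enlarges a sphere, keeping it tangent at one new point, until it meets a second new point, and this may never happen. Appendix~\ref{app:example} gives a counterexample with five points. So one needs to know which steps are really safe, and how much is lost at the other steps. This paper contains four results.

\begin{enumerate}
\item We find the largest safe step for every dimension, order and number of points, and we describe exactly the vertices lost at step $2$ (Theorem~\ref{thm:step}).
\item We determine the worst-case number of lost vertices in the first $K$ orders, up to factors depending only on the dimension (Theorem~\ref{thm:worst}).
\item For Poisson clouds we find the exact step at which loss begins, and show that from there on a constant fraction is lost (Theorem~\ref{thm:random}). This explains the observation of \cite{ZLX} for steps $3$ and $4$ in a random model.
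\item We find the largest step for which every input point reaches the second layer (Theorem~\ref{thm:two}). In $\R^3$ it is $2$, so a weaker guarantee does hold for the settings used in \cite{ZLX}.
\end{enumerate}

\section{Related Work}
\paragraph{Rhomboid tiling and high-order Delaunay complexes}
The rhomboid tiling and its duality with a hyperplane arrangement come from \cite{EO21}, and we use this duality throughout. Apart from \cite{ZLX}, the closest result we know is Theorem~5 of Edelsbrunner and Osang \cite{EO23}, which looks in the opposite direction: every vertex of order $k\ge2$ shares a rhomboid with a vertex of order $k-2$. Thus no cluster is empty at step $2$. We show that the upward analogue fails, and that their theorem fails at step $3$ for a constant fraction of the vertices of a Poisson cloud. Edelsbrunner and Nikitenko \cite{EN} computed expected cell counts of order-$k$ Poisson--Delaunay mosaics, and we use the same two integral formulas as they do.

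\paragraph{Levels in arrangements and convex geometries}
Clarkson and Shor \cite{CS} proved that half-spaces cut off $O(n^{\lfloor D/2\rfloor}K^{\lceil D/2\rceil})$ subsets of size at most $K$ from $n$ points in $\R^D$, and that this is tight. By lifting to the paraboloid, the first $K$ Delaunay complexes in $\R^d$ have
\begin{equation}\label{eq:CS}
O\bigl(n^{\lceil d/2\rceil}K^{d+1-\lceil d/2\rceil}\bigr)
\end{equation}
vertices in total. Our counting lemma is a variant of Clarkson's bound on local minima of levels \cite{Cl} (see also \cite{EGS}), and we derive it from the set-pair inequality of Frankl and Kalai \cite{Fr,Ka}. Our lower bounds draw on three known ideas. These are replacing each point by many \cite{CS}, simulating weights by an extra coordinate (see \cite{ENw}), and encoding an overlay by placing point sets at the corners of a simplex, as in chromatic Delaunay mosaics \cite{BCDES}. The sets lost at step $2$ turn out to be copoints, a standard notion for convex geometries \cite{EJ}.

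\section{Method}
\subsection{Rhomboid Tiling Clustering}
We follow the notation of \cite{ZLX}. Let $X\subset\R^d$ consist of $n\ge d+1$ points in \emph{general position}, meaning that no hyperplane contains $d+1$ of them and no sphere contains $d+2$.

\paragraph{High-Order Delaunay Complex}
The Voronoi cell of $Q\subset X$ is
\[
\dom(Q)=\{c\in\R^d : \|c-q\|\le\|c-y\|\ \text{ for all } q\in Q,\ y\in X\setminus Q\}.
\]
The complex $\Del_k(X)$ has a vertex $v_Q$ for each $Q$ with $|Q|=k$ and $\dom(Q)\ne\emptyset$. We call $k$ the \emph{order} of $v_Q$.

\paragraph{Clusters}
Write $\In_X(S)$ and $\On_X(S)$ for the points of $X$ inside and on a sphere $S$. The rhomboid of $S$ has as its vertices the $v_Q$ with
\begin{equation}\label{eq:rhomboid}
\In_X(S)\subset Q\subset\In_X(S)\cup\On_X(S).
\end{equation}
For a vertex $v_{Q'}$ of order $k+\Delta$, the cluster $C_{Q'}$ consists of the vertices of order $k$ that share a rhomboid with $v_{Q'}$. A vertex of order $k$ is \emph{lost at step $\Delta$} if it belongs to none of these clusters.

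\subsection{The Sharp Step Size}
A set $Q\subset X$ is a \emph{copoint} if, for some $z\in X$, it is inclusion-maximal among the subsets of $X$ whose convex hull misses $z$.

\begin{theorem}\label{thm:step}
Let $d,k,\Delta\ge1$ and $n\ge\max\{d+1,k+\Delta\}$. For $n$-point sets $X$ in general position in $\R^d$, the following hold for the vertices of $\Del_k(X)$ at step $\Delta$.

\textbf{Case 1:} If $\Delta>d+1$, every vertex is lost.

\textbf{Case 2:} If $\Delta\le\max\{1,d+1-k\}$, no vertex is lost. Otherwise some $X$ has a lost vertex.

\textbf{Case 3:} If $\Delta\le\max\{2,d+2-k\}$, no vertex with a bounded Voronoi cell is lost. Otherwise some $X$ has a lost vertex with a bounded Voronoi cell.

\textbf{Case 4:} If $\Delta=2$, the lost vertices are exactly the $v_Q$ for which $Q$ is a copoint with $k$ elements.
\end{theorem}

Case 1 is already in \cite{ZLX} and is included for completeness. Case 2 shows that $\Delta=1$ is the only step that is safe at all orders, however large the dimension. Case 3 shows that the claim of \cite{ZLX} for $\Delta=2$ is true for bounded cells. By Case 4, the exceptions depend only on convex hulls, and so they are unchanged by invertible affine maps that preserve general position.

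\subsection{Worst-Case Loss Analysis}
Let $U_\Delta(n,K)$ be the largest number of vertices of orders $1,\dots,K$ that are lost at step $\Delta$, over all $n$-point sets in general position in $\R^d$.

\begin{theorem}\label{thm:worst}
Let $d\ge2$, $2\le\Delta\le d+1$ and $m=\min\{\Delta-1,\lceil d/2\rceil\}$. For $4d\le K\le n-\Delta$,
\[
U_\Delta(n,K)=
\begin{cases}
\Theta(nK^{d-1}) & \text{if }\Delta=2,\\
\Theta(n^mK^{d+1-m}) & \text{if }\Delta\ge3,
\end{cases}
\]
with constants depending only on $d$. Moreover, for each fixed $k\ge d+1$, and for $k=d$ if $\Delta=2$, the largest number of lost vertices in the single complex $\Del_k(X)$ is $\Theta(n^m)$ as $n\to\infty$.
\end{theorem}

At step $2$ the loss is linear in $n$ in every dimension. Each further unit of step size raises the exponent of $n$ by one. Once $\Delta>\lceil d/2\rceil$, the loss can be of the same order as the bound \eqref{eq:CS} for all vertices.

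\subsection{Loss in Random Point Clouds}
The definitions apply unchanged to a stationary Poisson point process $X$ in $\R^d$. Locate $v_Q$ at the centroid of $Q$. The \emph{fraction} of vertices of $\Del_k(X)$ with a given translation-invariant property is their intensity (expected number per unit volume) divided by the intensity of all vertices of $\Del_k(X)$.

\begin{theorem}\label{thm:random}
For each $d\ge2$ there is $c_d>0$ such that, for all $k,\Delta\ge1$, the fraction $\phi$ of vertices of $\Del_k(X)$ lost at step $\Delta$ satisfies:
\begin{enumerate}
\item $\phi=0$ if $\Delta\le\max\{2,d+2-k\}$;
\item $c_d\le\phi\le1-c_d$ if $\max\{2,d+2-k\}<\Delta\le d+1$;
\item $\phi=1$ if $\Delta>d+1$.
\end{enumerate}
If $\Delta\ge3$, then also $C_{Q'}=\emptyset$ for at least a fraction $c_d$ of the vertices $v_{Q'}$ of $\Del_{k+\Delta}(X)$.
\end{theorem}

An empty cluster is a zero row of the clustering matrix, which the row normalization of \cite{ZLX} cannot be applied to. Table~\ref{tab:three} collects the results for $\R^3$.

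\begin{table}[htbp]
\centering
\caption{Theorems \ref{thm:step}--\ref{thm:random} for $d=3$.}\label{tab:three}
\begin{tabular}{lcccc}
\toprule
 & $\Delta=1$ & $\Delta=2$ & $\Delta=3$ & $\Delta=4$\\
\midrule
Orders that are safe for every cloud & all & $k\le2$ & $k=1$ & none\\
Worst-case loss in orders $\le K$ & $0$ & $\Theta(nK^2)$ & $\Theta(n^2K^2)$ & $\Theta(n^2K^2)$\\
Orders with Poisson loss $\phi\ge c_3$ & none & none & $k\ge3$ & $k\ge2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two-Layer Pooling}
An input point belongs to several clusters, so it can outlast the loss of some of them. Say that $x\in X$ \emph{survives two layers} at step $\Delta$ if $v_{\{x\}}\in C_{Q_1}$ and $v_{Q_1}\in C_{Q_2}$ for some vertices $v_{Q_1},v_{Q_2}$ of orders $1+\Delta$ and $1+2\Delta$.

\begin{theorem}\label{thm:two}
Let $d,\Delta\ge1$. Every point of every finite $X\subset\R^d$ in general position with $|X|\ge\max\{d+1,2\Delta+1\}$ survives two layers if and only if $\Delta\le\lceil d/2\rceil$.
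\end{theorem}

The main experiments of \cite{ZLX} have $d=3$, $\Delta\le2$ and at most two layers, so they lie in this range. Like the other theorems, this one concerns only the cluster relation, and not the message passing done between pooling layers.

\section{Conclusion}
We have determined the safe step sizes of RT clustering in all dimensions, together with the order of the loss in worst-case and in Poisson clouds. For a single complex, we have not determined the worst-case loss for all $k\le d$, or its exact growth with $k$. We also do not know whether every input point in $\R^3$ survives arbitrarily many layers at step $2$.

\appendix
\section{Proofs of Theorems}
We work in the dual arrangement of \cite{EO21}. Let $\mathcal A\cong\R^{d+1}$ be the space of affine functions $\ell(x)=2\langle c,x\rangle+\gamma$ on $\R^d$. Each $p\in\R^d$ defines an affine function on $\mathcal A$,
\[
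f_p(\ell)=\|p\|^2-\ell(p).
\]
We identify $\ell$ with the sphere of center $c$ and squared radius $\gamma+\|c\|^2$. Then $f_p(\ell)$ is negative, zero or positive according as $p$ is inside, on or outside the sphere. The squared radius is positive as soon as $f_p(\ell)\le0$ for two points $p$. By general position, the $f_p$ with $p\in X$ that vanish at a given $\ell$ have linearly independent gradients.

Condition \eqref{eq:rhomboid} says that the sphere lies in the polyhedron
\[
P(Q)=\{\ell : f_q(\ell)\le0\text{ for }q\in Q,\quad f_y(\ell)\ge0\text{ for }y\in X\setminus Q\}.
\]
So $v_Q\in C_{Q'}$ if and only if $P(Q)\cap P(Q')\ne\emptyset$. The set of centers of $P(Q)$ is $\dom(Q)$, and for $\emptyset\ne Q\ne X$ one is bounded if and only if the other is. A non-empty $P(Q)$ is full-dimensional, by independence of the gradients. It contains no line, since $n\ge d+1$. Hence it has a vertex, and at each vertex exactly $d+1$ of the $f_p$ vanish.

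Define the \emph{reach} of a vertex $v_Q$ by
\[
r(Q)=\max_{\ell\in P(Q)}\#\{y\in X\setminus Q: f_y(\ell)=0\}.
\]

\begin{lemma}\label{lem:reach}
Let $v_Q$ be a vertex with $\emptyset\ne Q\ne X$.
\begin{enumerate}
\item We have $1\le r(Q)\le d+1$, and $v_Q$ is lost at step $\Delta$ if and only if $\Delta>r(Q)$.
\item Let $F\subset X\setminus Q$ consist of $r(Q)$ points on a sphere of $P(Q)$, and put $L_F=\{\ell: f_y(\ell)=0\text{ for }y\in F\}$. Then $Q$ is inclusion-maximal among the sets $A\subset X\setminus F$ for which the system $f_p<0$ $(p\in A)$ has a solution in $L_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Start in $P(Q)$ and increase $\gamma$ until the sphere meets $X\setminus Q$. This gives $r(Q)\ge1$, and general position gives $r(Q)\le d+1$. A sphere in $P(Q)\cap P(Q')$ passes through all of $Q'\setminus Q$, so $|Q'|-|Q|\le r(Q)$. Conversely, if a sphere of $P(Q)$ passes through $\Delta$ points outside $Q$, add them to $Q$ to obtain $Q'$. The same sphere lies in $P(Q')$.

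(2) Take $\ell\in P(Q)\cap L_F$. By independence of the gradients, a small move within $L_F$ makes all $f_q$ with $q\in Q$ negative. Suppose that $\ell'\in L_F$ solves the system for a set strictly containing $Q$. Move from $\ell$ toward $\ell'$ until, for the first time, some $f_y$ with $y\notin Q\cup F$ vanishes. The sphere reached lies in $P(Q)$ and passes through $r(Q)+1$ points outside $Q$, a contradiction.
\end{proof}

We will also use the following identity. If $\sum\lambda_p=0$ and $\sum\lambda_pp=0$, then
\begin{equation}\label{eq:const}
\sum\lambda_pf_p\ \text{ is constant on }\mathcal A.
\end{equation}
In particular, let $O$ be the vertex set of a $d$-simplex with circumsphere $\ell_0$, and let $\lambda_p(y)$ be the barycentric coordinates of a point $y$. Then
\begin{equation}\label{eq:bary}
f_y=f_y(\ell_0)+\sum_{p\in O}\lambda_p(y)f_p .
\end{equation}

\subsection{Proof of Theorem \ref{thm:step}}
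Put $b=\min\{k,d\}$, so that the thresholds in Cases 2 and 3 are $d+1-b$ and $d+2-b$. We prove Case 4 before Case 3.

\paragraph{Case 1.} This is immediate from Lemma~\ref{lem:reach}(1).

\paragraph{Case 2.} A vertex of $P(Q)$ is a sphere through $d+1$ points, at most $k$ of which are in $Q$. Hence $r(Q)\ge\max\{1,d+1-k\}$.

For sharpness, split the vertex set $O$ of a $d$-simplex into $B$ and $R$, with $|B|=b$ and $|R|=d+1-b$. Let $\Omega$ be the set of points $y$ strictly outside the circumsphere $\ell_0$ such that $\lambda_p(y)<0$ for $p\in B$ and $\lambda_p(y)>0$ for $p\in R$. The sign conditions define an unbounded open set, so $\Omega$ is open and non-empty. Let $Q$ consist of $B$ and $k-b$ points inside $\ell_0$. Let $X$ consist of $Q$, $R$ and $n-k-|R|$ points of $\Omega$, chosen in general position. Then $\ell_0\in P(Q)$. By \eqref{eq:bary}, $f_y>0$ on $P(Q)$ for every $y\in\Omega$. Hence $r(Q)\le|R|=d+1-b$.

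\paragraph{Case 4.} Let $z\in X$, and take $z$ as the origin. On $L_{\{z\}}$ we have $f_p=\|p\|^2-2\langle c,p\rangle$. By scaling $c$ and by the separation theorem, for $A\subset X\setminus\{z\}$,
\begin{equation}\label{eq:cone}
\begin{split}
f_p<0\ (p\in A)\text{ is solvable in }L_{\{z\}}
&\iff \langle c,p\rangle>0\ (p\in A)\text{ is solvable}\\
&\iff z\notin\conv A.
\end{split}
\end{equation}
If $r(Q)=1$, Lemma~\ref{lem:reach}(2) and \eqref{eq:cone} show that $Q$ is a copoint.

Conversely, let $Q$ be a copoint for $z$, and let $y\in X\setminus(Q\cup\{z\})$. Then $z\in\conv(Q\cup\{y\})$. Balls are strictly convex, so every closed ball containing $Q\cup\{y\}$ has $z$ in its interior. Thus $f_y>0$ at every $\ell$ where $f_z\ge0$ and $f_q\le0$ for all $q\in Q$. Such an $\ell$ exists by \eqref{eq:cone}. So $v_Q$ is a vertex and $r(Q)=1$.

The center $c\neq0$ provided by \eqref{eq:cone} can be multiplied by any factor greater than $1$. Therefore $r(Q)=1$ implies that $\dom(Q)$ is unbounded.

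\paragraph{Case 3.} Let $\dom(Q)$ be bounded. By the last remark, $r(Q)\ge2$. Fix $q\in Q$. The full-dimensional polytope $P(Q)$ has a vertex at which $f_q\ne0$. At most $k-1$ of the $d+1$ points on that sphere are in $Q$, so $r(Q)\ge d+2-k$.

For sharpness, take complementary linear subspaces of dimensions $b-1$ and $d+1-b$. In them, take full-dimensional simplices with centroid $0$ and vertex sets $B$ and $R$. Scale them so that $B$ is strictly inside the unit sphere and $R$ strictly outside. The $d+2$ points have a unique affine dependence $\lambda$ up to scale, which we take negative on $B$ and positive on $R$. These properties survive a small perturbation to general position.

On $\Sigma=\{\ell:\lambda_pf_p(\ell)\ge0\text{ for }p\in B\cup R\}$, every term of the constant sum \eqref{eq:const} is non-negative and hence bounded. So $\Sigma$ is bounded. Let $Q$ consist of $B$ and $k-b$ further points inside the unit sphere. Complete $Q\cup R$ to an $n$-point set in general position, using points strictly outside all spheres of $\Sigma$. Then $P(Q)\subset\Sigma$ contains the unit sphere, and $r(Q)\le|R|=d+2-b$. \qed

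\subsection{Proof of Theorem \ref{thm:worst}: upper bounds}
Write $\Phi_e(K)=\sum_{i=0}^e\binom Ki$. We use the following theorem \cite{Fr,Ka}. If $|B_i|\le a$, $|V_i|\le b$ and $B_i\cap V_i=\emptyset$ for $1\le i\le t$, and $B_i\cap V_j\ne\emptyset$ whenever $i<j$, then $t\le\binom{a+b}a$.

\begin{lemma}\label{lem:maximal}
Let $g_1,\dots,g_N$ be affine functions on $\R^e$ such that those vanishing at any one point have linearly independent gradients. Call an index set $J$ feasible if the system $g_i<0$ $(i\in J)$ has a solution. Then at most $\Phi_e(K)$ inclusion-maximal feasible sets have size at most $K$.
\end{lemma}

\begin{proof}
We use induction on $e$. For $e=0$ there is one maximal set. For $e\ge1$, choose a linear function $\psi$ whose gradient is not in the span of fewer than $e$ of the gradients $\nabla g_i$. For each maximal $J$ with $|J|\le K$, let $G_J=\{g_i\le0\text{ for }i\in J\}$. This is the closure of the solution set of $J$.

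First consider the sets $J$ for which $\psi$ is unbounded below on $G_J$. For large $T$ they are all feasible, and hence maximal, on the hyperplane $\psi=-T$. For large $T$ this hyperplane also avoids the finitely many points where $e$ of the $g_i$ vanish. By the choice of $\psi$, the restricted functions then satisfy the hypothesis. So there are at most $\Phi_{e-1}(K)$ such sets.

For each remaining $J$, let $\xi_J$ minimize $\psi$ on $G_J$. Put
\[
B_J=\{i:g_i(\xi_J)=0\},\qquad V_J=\{i:g_i(\xi_J)<0\}.
\]
The set $B_J\cup V_J$ contains $J$ and is feasible by independence, so it equals $J$. In particular, $\xi_J$ determines $J$. By linear programming duality,
\[
\psi(\xi_J)-\psi=\sum_{i\in B_J}\mu_ig_i\qquad\text{with all }\mu_i\ge0 .
\]
The choice of $\psi$ forces $|B_J|=e$ and all $\mu_i>0$.

List these sets in non-decreasing order of $\psi(\xi_J)$. If $J$ precedes $J'$, the sum above is at most $0$ at $\xi_{J'}$. Its terms do not all vanish there, since $\xi_{J'}\ne\xi_J$. So one term is negative, that is, $B_J\cap V_{J'}\ne\emptyset$. Since $|V_J|\le K-e$, the list has at most $\binom Ke$ members.
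\end{proof}

For $2\le r\le d$, apply Lemma~\ref{lem:maximal} in each flat $L_F$ with $|F|=r$, which has dimension $d+1-r$. By Lemma~\ref{lem:reach}(2), at most $\binom nr\Phi_{d+1-r}(K)$ vertices of order at most $K$ have reach $r$.

For $r=1$ we save a dimension. Fix $F=\{z\}$ and take $z$ as the origin. By \eqref{eq:cone}, $Q$ is a maximal feasible set for the homogeneous inequalities $\langle c,p\rangle>0$, where $p\in X\setminus\{z\}$. Its open cone of solutions meets one of the hyperplanes $c_1=\pm1$, and $Q$ is maximal there too. At a point $c$ of such a hyperplane, the vectors $p$ orthogonal to $c$ are linearly independent by general position. Their span does not contain the first unit vector, since $c_1\ne0$. So Lemma~\ref{lem:maximal} applies with $e=d-1$. Altogether,
\[
U_\Delta(n,K)\le 2n\,\Phi_{d-1}(K)+\sum_{r=2}^{\Delta-1}\binom nr\Phi_{d+1-r}(K).
\]
This is $O(nK^{d-1})$ for $\Delta=2$. As $K\le n$, it is $O(n^{\Delta-1}K^{d+2-\Delta})$ for $\Delta\ge3$. When $\Delta-1>\lceil d/2\rceil$, we use \eqref{eq:CS} instead. These bounds do not need $K\ge4d$, so they also give $O(n^m)$ for a fixed order. \qed

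\subsection{Proof of Theorem \ref{thm:worst}: lower bounds}
We first build arrangements with many cells that have a single upper facet. We then realize products of such cells by point sets.

Consider the graphs of finitely many affine functions on $\R^q$. A \emph{cup} is a $(q+1)$-simplex in $\R^q\times\R$ whose facets lie on $q+2$ of the graphs, which lies below exactly one of these (its \emph{lid}), and which meets no other graph. Its \emph{level} is the number of graphs below it, including its $q+1$ lower facets. A cup is determined by the set of graphs below it.

\begin{lemma}\label{lem:cups}
For all $q,M,N\ge1$ there is a family of at most $2(q+1)MN$ affine functions on $\R^q$ with $NM^{q+1}$ cups of level at most $2(q+1)M$. If $M=1$, these cups have level $q+1$. If $q=1$, at least $NM^3/2$ ordered pairs of them are vertical translates of each other (equal cups allowed).
\end{lemma}

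\begin{proof}
On $\R^q\times\R$, with points $(x,\alpha)$, use the coordinates
\[
y_0=\alpha+x_1+\dots+x_q,\qquad y_j=\alpha-x_j\quad(1\le j\le q).
\]
Their sum is $(q+1)\alpha$. Take the hyperplanes $y_j=i$ for $0\le j\le q$ and integers $1\le i\le M$. Take also the hyperplanes $\sum_jy_j=i+\frac12$ for integers $q+1\le i\le(q+1)M$. These are at most $2(q+1)M$ graphs. For each $a\in\{1,\dots,M\}^{q+1}$, the simplex
\[
y_j\ge a_j\quad(0\le j\le q),\qquad \sum_jy_j\le\sum_ja_j+\tfrac12
\]
is a cup, because each $y_j$ and their sum vary by only $\frac12$ on it. For $q=1$, cups with the same value of $a_0-a_1$ are vertical translates. There are $M^2$ cups and $2M-1$ values, so Cauchy--Schwarz gives at least $M^3/2$ pairs.

Now make $N$ copies. Let $L$ be large, and let $\tau_\nu(x)=(x_1-\nu L)^2-x_1^2$, which is affine. In copy $\nu\in\{1,\dots,N\}$, replace each function $h(x)$ by $h(x-\nu Le_1)+\tau_\nu(x)$. This is a translation followed by a shear, so it preserves cups and vertical translates within the copy. As $L\to\infty$, on a cup of copy $\nu$ we have $x=\nu Le_1+O(1)$ and $\alpha=\tau_\nu(x)+O(1)$. At such a point, a function of another copy $\nu'$ exceeds $\alpha$ by $(\nu-\nu')^2L^2+O(L)$. So for large $L$ its graph passes strictly above the cup.
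\end{proof}

\begin{lemma}\label{lem:realize}
Let $2\le t\le d$ and $s=d+1-t$. For $1\le j\le n$, let
\[
g_j(\alpha,\beta)=w_j-\langle u_j,\beta\rangle-\alpha_{i(j)},\qquad(\alpha,\beta)\in\R^t\times\R^s,
\]
where $w_j\in\R$, $u_j\in\R^s$ and $i(j)\in\{1,\dots,t\}$. Call $J\subset\{1,\dots,n\}$ good if the polyhedron
\[
G_J=\{g_j\le0\text{ for }j\in J,\quad g_j\ge0\text{ for }j\notin J\}
\]
is bounded, has a point where all its inequalities are strict, and meets at most $t$ of the hyperplanes $g_j=0$ with $j\notin J$. Then there is a set $X=\{p_1,\dots,p_n\}$ in general position in $\R^d$ such that, for every good $J$, the set $Q=\{p_j:j\in J\}$ gives a vertex with $r(Q)\le t$.
\end{lemma}

\begin{proof}
We first check that goodness persists when the $g_j$ are replaced by arbitrary affine functions close to them. Choose a compact convex neighborhood $W$ of $G_J$ on which the functions positive on $G_J$ remain positive. By compactness, at every point of $\partial W$ some inequality of $G_J$ fails by a fixed margin. After a small perturbation, the strict point is still strict and $\partial W$ is still infeasible. By convexity the new polyhedron lies in $W$, where the same functions are still positive.

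Write $\R^d=\R^{t-1}\times\R^s$, and choose affinely independent unit vectors $a_1,\dots,a_t\in\R^{t-1}$. Let $A_\alpha$ be the affine function on $\R^{t-1}$ with $A_\alpha(a_i)=\alpha_i$. For small $\delta>0$, put
\[
p_j=(\rho_ja_{i(j)},\,\delta u_j),\qquad\rho_j=\sqrt{1+\delta^2(w_j-\|u_j\|^2)},
\]
so that $\|p_j\|^2=1+\delta^2w_j$. The formula
\[
\ell_{\alpha,\beta}(x,y)=1+\delta^2A_\alpha(x)+\delta\langle\beta,y\rangle
\]
defines an affine bijection from $\R^t\times\R^s$ onto $\mathcal A$. In these coordinates,
\[
\delta^{-2}f_{p_j}(\ell_{\alpha,\beta})=w_j-\langle u_j,\beta\rangle-A_\alpha(\rho_ja_{i(j)}).
\]
As $\delta\to0$, the coefficients on the right tend to those of $g_j$. Fix $\delta$ so small that all good sets stay good, and then perturb the $p_j$ slightly into general position.
\end{proof}

Now let $M=\lfloor K/(4d)\rfloor$ and $N=\lfloor n/K\rfloor$. Each construction below uses at most $4dMN\le n$ functions and produces vertices of order at most $4dM\le K$. We bring the number of functions to exactly $n$ by adding large constant functions to one family. This changes neither its cups nor their levels.

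\paragraph{Steps $\Delta\ge3$ with $d\ge3$.}
Here $2\le m\le(d+1)/2$, so $s=d+1-m\ge m$. Write $\R^s=\R^{q_1}\times\dots\times\R^{q_m}$ with all $q_i\ge1$, and accordingly $\beta=(\beta_1,\dots,\beta_m)$. For each $i$, take the family of Lemma~\ref{lem:cups} on $\R^{q_i}$, and turn each member $h$ into the function $h(\beta_i)-\alpha_i$.

Choose one cup in each family, and let $J$ index the graphs below the chosen cups. Then $G_J$ is the product of the cups. Among the hyperplanes not indexed by $J$, it meets only the $m$ lids. So $J$ is good with $t=m$. Lemma~\ref{lem:realize} gives
\[
\prod_{i=1}^mNM^{q_i+1}=N^mM^{d+1}=\Omega(n^mK^{d+1-m})
\]
distinct vertices of reach at most $m<\Delta$.

\paragraph{Step $\Delta=3$ with $d=2$.}
Take $t=2$ and $s=1$. Use the family with $q=1$ twice, as $h(\beta)-\alpha_1$ and as $h(\beta)-\alpha_2$. Two cups that are vertical translates project to the same interval of $\beta$, so together they define a good set. This gives $NM^3/2=\Omega(nK^2)$ vertices of reach at most $2$.

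\paragraph{Step $\Delta=2$.}
Take the family with $q=d-1$. To its member $w-\langle u,x\rangle$, assign the point $p=(u,w)\in\R^d$ and the function $g_p(x,\alpha)=w-\langle u,x\rangle-\alpha$. Fix a cup. Let $z$ correspond to its lid, $b_1,\dots,b_d$ to its lower facets, and $Q$ to all graphs below it. At an interior point $(x,\alpha)$ of the cup, the affine function $p\mapsto g_p(x,\alpha)$ is negative on $Q$ and positive at $z$. So $z\notin\conv Q$.

The functions $g_z,-g_{b_1},\dots,-g_{b_d}$ are positive multiples of the barycentric coordinates of the cup. In particular they are linearly independent, so $z,b_1,\dots,b_d$ are affinely independent. For any of the points $y\notin Q\cup\{z\}$, the function $g_y$ is positive on the cup. Hence $g_y=\mu g_z-\sum_j\mu_jg_{b_j}$ with $\mu>0$ and all $\mu_j>0$. Comparing coefficients gives
\[
\mu=1+\sum_j\mu_j,\qquad\mu z=y+\sum_j\mu_jb_j.
\]
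So $z$ is interior to the $d$-simplex $\conv\{y,b_1,\dots,b_d\}$. This condition and $z\notin\conv Q$ are both open. After a small perturbation to general position, every cup therefore gives a copoint. By Case 4 of Theorem~\ref{thm:step}, at least $NM^d=\Omega(nK^{d-1})$ vertices are lost.

\paragraph{A fixed order.}
Take $M=1$ and $N=\lfloor(n-k)/(4d)\rfloor$. The first construction gives $N^m$ lost vertices, all of order $\sum_i(q_i+1)=d+1$. The third gives $N$ vertices of order $d$ that are lost at every step $\Delta\ge2$, which covers the cases with $m=1$. To raise the order to $k$, replace the required number of large constant functions by constant functions lying strictly below all cups of that family. \qed

\subsection{Proof of Theorem \ref{thm:random}}
By scaling, assume that $X$ has intensity $1$. Almost surely $X$ is locally finite, is in general position, and has infinitely many points in every open half-space.

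Given a vertex $v_Q$, choose a finite set $X'$ with $Q\subset X'\subset X$ such that $Q$ is interior to $\conv(X'\setminus Q)$. An affine function that is non-negative on $Q$ and non-positive on $X'\setminus Q$ must vanish identically. So $P(Q)$, computed in $X'$, has no recession direction, and its spheres lie in a bounded region. Add to $X'$ all points of $X$ in this region. Then $P(Q)$ and $r(Q)$ are the same in $X'$ as in $X$. Statements 1 and 3 now follow from the bounds $\max\{2,d+2-k\}\le r(Q)\le d+1$ proved above for bounded cells.

For the rest we use two standard formulas \cite[Corollary 3.2.3 and Theorem 7.3.1]{SW}. The Mecke formula states that, for measurable $H\ge0$ and the sum taken over ordered tuples of distinct points of $X$,
\[
\mathbb E\sum H(p_1,\dots,p_t;X)=\int\mathbb E\,H(p_1,\dots,p_t;X\cup\{p_1,\dots,p_t\})\,dp_1\cdots dp_t.
\]
The spherical Blaschke--Petkantschin formula states that, with $p_i=c+\rho u_i$ and unit vectors $u_i$,
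\[
dp_1\cdots dp_{d+1}=d!\,\rho^{d^2-1}\operatorname{vol}(\conv\{u_1,\dots,u_{d+1}\})\,dc\,d\rho\,du_1\cdots du_{d+1}.
\]
Let $\omega$ be the volume of the unit ball. By these formulas, the spheres through $d+1$ points with exactly $j$ points inside have intensity
\[
C\int_0^\infty\rho^{d^2-1}e^{-\omega\rho^d}\frac{(\omega\rho^d)^j}{j!}\,d\rho=C'\,\frac{(j+d-1)!}{j!},
\]
where $C$ and $C'$ depend only on $d$. For $|Q|=k$, each vertex of $P(Q)$ is such a sphere with $k-d-1\le j\le k$. Each such sphere lies in $P(Q)$ for at most $2^{d+1}$ sets $Q$. By stationarity, the intensity of incident pairs is the same whether they are located at the centroid of $Q$ or at the center of the sphere. Hence
\begin{equation}\label{eq:total}
\text{the vertices of }\Del_k(X)\text{ have intensity }O(k^{d-1}).
\end{equation}
The next lemma gives a matching lower bound for vertices of a prescribed type.

\begin{lemma}\label{lem:pattern}
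Let $u_1,\dots,u_t$ be distinct unit vectors, with $t\ge d+2$ and $u_1,\dots,u_{d+1}$ affinely independent. Suppose they have an affine dependence $\lambda$ with all $\lambda_i\ne0$, and let $I=\{i:\lambda_i<0\}$. Then for $k\ge|I|$, the vertices $v_Q$ of order $k$ with the following property have intensity $\Omega(k^{d-1})$. There are distinct $p_1,\dots,p_t\in X$ such that
\begin{itemize}
\item $p_i\in Q$ exactly when $i\in I$;
\item the sphere through $p_1,\dots,p_{d+1}$ lies in $P(Q)$;
\item no point of $X$ other than the $p_i$ lies on any sphere of $P(Q)$.
\end{itemize}
The implied constant depends only on the $u_i$ and $\lambda$.
\end{lemma}

\begin{proof}
We will fix small constants $\varepsilon>0$ and then $0<\eta<\varepsilon/2$, independent of $k$. Call $(p_1,\dots,p_t)$ \emph{admissible} if $\|p_i-u_i\|<\varepsilon$ for all $i$, if $\|p_i\|=1$ for $i\le d+1$, and if
\[
0<\operatorname{sign}(\lambda_i)\,(\|p_i\|-1)<\eta/k\qquad\text{for }i>d+1.
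\]
For small $\varepsilon$, the points $p_1,\dots,p_{d+1}$ are uniformly affinely independent. Keep the coefficients $\lambda_i$ with $i>d+1$ and solve for the others. This gives an affine dependence $\lambda'$ of the $p_i$ with $|\lambda_i'-\lambda_i|<|\lambda_i|/2$ for all $i$.

The polyhedron $\Sigma=\{\ell:\lambda_i'f_{p_i}(\ell)\ge0\text{ for all }i\}$ contains the unit sphere $\ell\equiv1$. Evaluating there shows that the constant $\sum_i\lambda_i'f_{p_i}$ of \eqref{eq:const} is $O(\eta/k)$. On $\Sigma$ its terms are non-negative, so each $f_{p_i}$ is $O(\eta/k)$. For $i\le d+1$ this says $\ell(p_i)-1=O(\eta/k)$, and so all coefficients of $\ell-1$ are $O(\eta/k)$.

Put $\theta=1/(2k)$. For small $\eta$, the points $p_i$ and all spheres of $\Sigma$ lie in the shell $1-\theta<\|x\|<1+\theta$, and these spheres enclose the inner ball $\|x\|\le1-\theta$. Suppose that the $p_i$ belong to $X$, that $X$ has no other point in the shell, and that $X$ has exactly $j=k-|I|$ points in the inner ball. Let $Q$ consist of these $j$ points and the $p_i$ with $i\in I$. Then $P(Q)=\Sigma$, and $v_Q$ has the stated property. The same holds for the image of this situation under any map $x\mapsto c+\rho x$ with $\rho>0$.

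We count the tuples in $X$ that form such an image. Let $s=t-d-1$. Given $c$ and $\rho$, each of the last $s$ points ranges over a set of volume $\Omega(\rho^d/k)$. By the two integral formulas, the intensity of the tuples is at least a positive constant times
\[
\int_0^\infty\rho^{d^2-1}\Bigl(\frac{\rho^d}k\Bigr)^{s}e^{-\omega(1+\theta)^d\rho^d}\,\frac{(\omega(1-\theta)^d\rho^d)^j}{j!}\,d\rho
=\frac{k^{-s}}{d\,(\omega(1+\theta)^d)^{d+s}}\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^{dj}\frac{(j+d+s-1)!}{j!}.
\]
Here $\bigl(\frac{1-\theta}{1+\theta}\bigr)^{j}\ge\frac13$. The ratio of factorials is at least $(j+1)^{d+s-1}$, and $j+1\ge k/|I|$. So the intensity is $\Omega(k^{d-1})$.

Finally, the points $p_1,\dots,p_{d+1}$ determine $c$ and $\rho$, hence the shell, and hence the other $p_i$ up to order. They are among the at most $t$ points that lie on spheres of $P(Q)$. So each $Q$ arises from at most $t^{d+1}s!$ tuples, and the lemma follows by stationarity.
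\end{proof}

In statement 2 we necessarily have $k\ge2$, so $b=\min\{k,d\}\ge2$. Take two regular simplices centered at $0$, with $b$ and $d+2-b$ vertices on the unit sphere, in orthogonal complementary subspaces. These $d+2$ points span $\R^d$ affinely. Their unique dependence can be taken negative on the first simplex and positive on the second, so any $d+1$ of them are affinely independent. By Lemma~\ref{lem:pattern} and \eqref{eq:total}, a fraction at least $c_d$ of the vertices have reach at most $d+2-b=\max\{2,d+2-k\}$. These vertices are lost, so $\phi\ge c_d$.

Next let $u_1,\dots,u_{d+1}$ be a regular simplex on the unit sphere, with coefficients $1/(d+1)$. Let $u_{d+2},u_{d+3}$ be a further antipodal pair, with coefficients $-1/2$. Decreasing $c_d$ if necessary, at every order $k\ge2$ a fraction at least $c_d$ of the vertices are of this type. They have reach $d+1$, so $\phi\le1-c_d$ for $\Delta\le d+1$.

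If $v_{Q'}$ is of this second type, every sphere of $P(Q')$ passes through at most two points of $Q'$. A sphere in $P(Q)\cap P(Q')$ passes through all of $Q'\setminus Q$. Hence $C_{Q'}=\emptyset$ for $\Delta\ge3$. Applying this at order $k+\Delta$ proves the last statement. \qed

\subsection{Proof of Theorem \ref{thm:two}}
Suppose $\Delta\le\lceil d/2\rceil$, that is, $2\Delta\le d+1$. Let $O$ be the vertex set of a $d$-simplex of the Delaunay triangulation with $x\in O$, and let $\ell_0$ be its empty circumsphere. Then $\ell_0\in P(T)$ for every $T\subset O$. So $v_{\{x\}}\in C_T$ for every $T\subset O$ of size $\Delta+1$, and it suffices to find one such $T$ with $r(T)\ge\Delta$.

If $X=O$, then $r(T)=|X|-\Delta-1\ge\Delta$ for every such $T$. Otherwise choose $y\in X\setminus O$, and choose $a\in O$ with $\lambda_a(y)>0$. Starting at $\ell_0$, decrease $f_a$ while keeping $f_p=0$ for $p\in O\setminus\{a\}$. By \eqref{eq:bary}, $f_y$ tends to $-\infty$. So there is a first moment at which the sphere meets a point of $X\setminus O$. Choose $T$ to contain $a$. At that moment the sphere lies in $P(T)$ and passes through $O\setminus T$ and the new point. Hence $r(T)\ge d+1-\Delta\ge\Delta$.

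Now suppose $2\Delta\ge d+2$, and let $n=2\Delta+1\ge d+3$. Use the construction from Case 2 of Theorem~\ref{thm:step} with $k=1$ and $B=\{x\}$. It places at least two points in $\Omega$. The ray from $x$ through the centroid of $R$ eventually stays in $\Omega$. Put two of the points, $z$ and then $y$, on this part of the ray. Then $z$ is interior to $\conv(R\cup\{y\})$, and remains so after a small perturbation to general position.

Every sphere of $P(\{x\})$ has all of $X\setminus O$ strictly outside. So $v_{\{x\}}\in C_{Q_1}$ forces $Q_1\subset O$, and thus $z\notin Q_1$. The only set of size $2\Delta+1$ is $Q_2=X$. A sphere in $P(Q_1)\cap P(X)$ would enclose $X$ and pass through $z$. This is impossible, because $z$ is interior to $\conv X$. So $x$ does not survive two layers. \qed

\section{Illustrative Example}\label{app:example}
The following five points in $\R^3$ contradict Case 2 of Theorem~2 in \cite{ZLX}, with $k_1=3$ and $k_2=5$:
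\[
Q=\{(2,0,0),\ (-1,1,0),\ (-1,-1,0)\},\qquad z=(0,0,1),\qquad y=(0,0,2).
\]
The point $z=\frac12y+\frac16\sum_{q\in Q}q$ is interior to the tetrahedron spanned by the other four. Hence no four of the points are coplanar, and the five are not cospherical. The squared distances from $(0,0,-2)$ to the five points are $8,6,6,9,16$, so $v_Q$ is a vertex of $\Del_3(X)$.

The only vertex of $\Del_5(X)$ is $v_X$. A rhomboid containing both $v_Q$ and $v_X$ would come from a sphere that encloses $X$ and passes through $y$ and $z$. No such sphere exists, since $z$ is interior to $\conv X$. So $v_Q$ is lost at step $2$. In the language of Theorem~\ref{thm:step}, $Q$ is a copoint for $z$.

\end{document}
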